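\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Noether's Stabilization:\\ How Broken Rescale Symmetry Tunes Gradient Descent\\ under Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parameter vectors related by a symmetry compute the same function, yet gradient descent can be stable at one and unstable at the other. For the scale symmetry of normalization layers, the motion of the Noether charge is known to repair this by acting as an adaptive optimizer. We prove counterparts for the \emph{rescale} symmetry of factorized and ReLU networks, for full-batch training with a convex, smooth and Lipschitz loss of the output. For two-factor models $F(UV^\top)$ with coercive $F$, a single learning rate drives the gradient to zero from \emph{every} initialization and at every width, for any fixed momentum. Without momentum, the time to reach a given gradient norm is polylogarithmic in the initial norm. For wide factorizations of a full-rank matrix $Y$ under a pseudo-Huber loss with a small threshold, the critical learning rate for global convergence of gradient descent is exactly $1/\|Y\|$, the stability limit of the flattest minimum. At any depth, suppose that gradient flow reaches, without crossing a kink, a zero-loss solution that is nondegenerate up to rescaling and has no zero weight. Then gradient descent on such a loss reaches the same function at every learning rate at which \emph{some} rescaling of that solution is strictly stable. All three results follow from one inequality, in which symmetry breaking replaces the sharpness by an \emph{effective sharpness}.
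\end{abstract}

The learning rate of a neural network is limited by the curvature of its loss. The usual analysis of gradient descent asks that the largest Hessian eigenvalue, or sharpness, stay below $2/\eta$. However, sharpness is not a property of the function that a network computes. Multiplying the incoming weights of a ReLU neuron by $s$ and dividing its outgoing weights by $s$ leaves the function unchanged and can make the sharpness arbitrarily large \cite{dinh}. The same is true of the change $(U,V)\mapsto(UX,VX^{-\top})$ in a product $UV^\top$. Convergence guarantees for these models therefore usually fit the learning rate to the initialization, and the sensitivity to rescaling has motivated new optimizers \cite{pathsgd} and new architectures \cite{lirobust}.

\textbf{Symmetry breaking as a tuning mechanism.}
Tanaka and Kunin \cite{tk} proposed that such sensitivity can be useful. The Euclidean learning rule does not share the symmetry of the loss, a situation they named kinetic symmetry breaking, and so the Noether charges move. In a continuous-time model they showed that, for scale symmetry, this motion imitates RMSProp. Rigorous auto rate-tuning theorems are also available for that symmetry \cite{all,lirobust}. They left the case of rescale symmetry as a direction for future work.

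\textbf{Why rescale symmetry is harder.}
The charge of scale symmetry is a squared norm. It can only grow, and its growth lowers the curvature. The charges of rescale symmetry are indefinite quadratic forms, such as the matrix $U^\top U-V^\top V$. They move in both directions, their generators need not commute, and flattening one direction sharpens another. From a badly scaled start, the loss can also increase by an arbitrarily large amount before it decreases, so there is no descent lemma to begin with. We instead compare two estimates that are summed over the whole trajectory, one from symmetry and one from convexity:
\begin{itemize}[leftmargin=4em,itemsep=2pt]
\item[\textbf{Sec.~\ref{sec:setup}.}] \textbf{The charges obey an exact discrete law.} They are driven by the velocities alone, at any learning rate and momentum.
\item[\textbf{Sec.~\ref{sec:balance}.}] \textbf{Symmetry breaking yields an \emph{effective sharpness}.} For convex, smooth, Lipschitz losses, a convex function of the charges lets us subtract from the sharpness a part that is due to rescaling (Theorem~\ref{thm:balance}).
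\item[\textbf{Sec.~\ref{sec:factor}.}] \textbf{Two-factor models need no tuning to the initialization.} If the loss is also coercive, one learning rate gives stationarity from all of parameter space (Theorem~\ref{thm:global}). For wide pseudo-Huber matrix factorization with a small threshold, we find the largest such rate (Theorem~\ref{thm:exact}).
\item[\textbf{Sec.~\ref{sec:deep}.}] \textbf{At any depth, the flattest rescaling sets the learning rate.} This holds on the smooth gradient-flow basin of a nondegenerate zero-loss solution, again for a small threshold (Theorem~\ref{thm:deep}).
\end{itemize}
Complete proofs are in the Supplementary Information (SI).

\section{Noether's learning dynamics in discrete time}
\label{sec:setup}

\textbf{Networks and losses.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. A network is a smooth map $\Phi$ from an open set $\Omega\subset\R^N$ to a Euclidean space of outputs, with Jacobian $J(q)$. The loss is $f=F\circ\Phi$, and throughout the paper
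\begin{equation}
\label{eq:F}
F\text{ is convex},\qquad \inf F=0,\qquad \nabla F\text{ is $L$-Lipschitz},\qquad |\nabla F|\le\Gamma .
\end{equation}
Logistic, cross-entropy and Huber losses are of this kind, up to an additive constant. So is the pseudo-Huber loss with target $Y$ and threshold $\delta>0$,
\begin{equation}
\label{eq:huber}
F_\delta(W)=\delta\sqrt{\delta^2+|W-Y|^2}-\delta^2,\qquad L=1,\quad\Gamma=\delta .
\end{equation}
It agrees with $\frac12|W-Y|^2$ to second order at $Y$. In particular, \emph{the sharpness of a zero-loss point is $\|J\|^2$ whatever the value of $\delta$}.

\textbf{The learning rule.}
We study gradient descent with learning rate $\eta>0$ and heavy ball momentum $\beta\in[0,1)$,
\begin{equation}
\label{eq:hb}
v_{t+1}=\beta v_t-\eta g_t,\qquad q_{t+1}=q_t+v_{t+1},\qquad v_0=0 .
\end{equation}
Here $W_t=\Phi(q_t)$, $J_t=J(q_t)$, $G_t=\nabla F(W_t)$ and $g_t=\nabla f(q_t)=J_t^\top G_t$.

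\textbf{Broken symmetries and their charges.}
Let $\p$ be a linear space of symmetric $N\times N$ matrices that generate symmetries of the network, so that $J(q)Aq=0$ for all $A\in\p$ and $q\in\Omega$. The charge of $x\in\R^N$ is the linear form $\mu(x)\in\p^*$ given by $\mu(x)(A)=\ip{x}{Ax}$. Gradient flow conserves $\mu(q)$ \cite{du,kunin}.

For the discrete dynamics, put $\mu_t=\mu(q_t)$ and $p_t(A)=\ip{q_t}{Av_t}$. Since $\ip{Aq_t}{g_t}=0$, we have $p_{t+1}=\beta p_t+\mu(v_{t+1})$. Also $\mu_t-\mu_{t-1}=2p_t-\mu(v_t)$. Setting $v_t=0$ for $t\le0$, we obtain
\begin{equation}
\label{eq:noether}
\boxed{\ \mu_t-\mu_{t-1}=\sum_{j\ge0}b_j\,\mu(v_{t-j}),\qquad b_0=1,\quad b_j=2\beta^j\ \ (j\ge1).\ }
\end{equation}
This is the exact discrete form of the Euclidean charge dynamics of \cite{kunin,tk}. For scale symmetry, an equivalent recursion appears in \cite{liarora}.

\section{Symmetry breaking yields an effective sharpness}
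\label{sec:balance}

\textbf{Effective sharpness.}
Let $\Psi$ be a convex function on a convex subset of $\p^*$ that contains the charges $\mu_t$. A subgradient $A_t$ of $\Psi$ at $\mu_t$ is an element of $\p$, and hence a generator of the symmetry. We define the effective sharpness as
\begin{equation}
\lambda_t=\lambda_{\max}\big(J_t(I+A_t)J_t^\top\big).
\end{equation}
For $\Psi=0$ this is the Gauss--Newton sharpness $\|J_t\|^2$. We will choose $\Psi$ so that $A_t$ is negative on the parameters that a bad rescaling has made too sensitive. Then $\lambda_t$ can be small even when $\|J_t\|$ is huge.

Let $S_T=\sum_{t=1}^T|v_t|^2$ be the accumulated kinetic energy, and let
\[
\chi_\beta=\frac{2(1-\beta)^2}{1+\beta},\qquad\text{so that }\chi_0=2 .
\]

\begin{theorem}[Balance inequality]
\label{thm:balance}
Assume Eq.~\ref{eq:F}. Let $q_0,\dots,q_T\in\Omega$ follow Eq.~\ref{eq:hb}, and let $M>0$ be such that, for all $s,t\le T$,
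\begin{equation}
\label{eq:curv}
\|J_s-J_t\|\le M|q_s-q_t|,\qquad |W_s-W_t-J_t(q_s-q_t)|\le M|q_s-q_t|^2 .
\end{equation}
Suppose that $\|A_t\|\le a$ and $\lambda_t\le\Lambda+\kappa_t$ for $1\le t\le T$, where $\kappa_t\ge0$ and $0<\eta L\Lambda\le(1-\varepsilon)\chi_\beta$ for some $\varepsilon\in(0,1)$. Put $\theta=(\eta\Gamma M)^{1/3}$. There is a constant $C=C(\beta,\varepsilon,a)$ such that, if $\theta\le1/C$, then
\begin{equation}
\label{eq:balance}
\boxed{\ \Psi(\mu_T)+\frac\varepsilon2S_T\ \le\ \Psi(\mu_0)+C\Big(\eta^2\Gamma^2\sum_{t=1}^T\kappa_t+\I+B_T\Big),\ }
\end{equation}
where $\I=(\eta f(q_0)+\eta^2|g_0|^2)/\theta$ and $B_T=\sum_{t=1}^T\beta^{T-t+1}|v_t|^2$.
\end{theorem}

The theorem places no bound on $\|J_t\|$. It says that the kinetic energy of the oscillations is paid for out of the potential $\Psi$. The sum of the $\kappa_t$ accounts for the times at which even the effective sharpness is too large. The terms $\I$ and $B_T$ come from the two ends of the trajectory.

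\textbf{The mechanism.}
Split $G_t$ into a moving average over about $1/\theta$ steps and a fluctuation $H_t$. Up to error terms, convexity of $F$ and Eq.~\ref{eq:noether} give, respectively,
\[
\frac\eta L\sum_t|H_t|^2\le\frac{1+\beta}2S_T,
\qquad\qquad
S_T+\frac{1-\beta}{1+\beta}\big(\Psi(\mu_T)-\Psi(\mu_0)\big)\le\frac{\eta^2\Lambda}{(1-\beta)^2}\sum_t|H_t|^2 .
\]
These form a feedback loop whose gain is $\eta L\Lambda/\chi_\beta<1$. SI Sec.~\ref{si:balance} proves both estimates with their error terms.

\section{Two-factor models need no tuning to the initialization}
\label{sec:factor}

Let $q=(U,V)\in\R^{m\times r}\times\R^{n\times r}$ and $\Phi(q)=UV^\top$. The charge is the imbalance $\Delta=U^\top U-V^\top V$. We assume that $F$ is coercive. By convexity, this means that for some $\gamma,R>0$,
\begin{equation}
\label{eq:coercive}
F(W)\ge F(0)+\gamma(\|W\|_*-R)\qquad\text{for all }W .
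\end{equation}
Examples are Huber matrix factorization and the logistic loss $\sum_{ij}[\log(1+e^{W_{ij}})-y_{ij}W_{ij}]$ with $0<y_{ij}<1$. The function $f(U,V)=F(UV^\top)$ is itself neither convex nor coercive, and its Hessian is unbounded.

\begin{theorem}[One learning rate for every initialization]
\label{thm:global}
For each $\beta\in[0,1)$ there are $c_\beta,C_\beta>0$ with the following property. Let $F$ satisfy Eqs.~\ref{eq:F} and~\ref{eq:coercive}, and let
\[
\eta\le c_\beta\min\Big\{\frac1{LR},\ \frac{\gamma^6}{\Gamma^7}\Big\}.
\]
Then, for every width $r$ and every initialization $q_0$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The trajectory is bounded, and $\sum_{t\ge0}|\nabla f(q_t)|^2\le C_\beta(|q_0|^2+R)/\eta^2$. In particular, all its limit points are critical points of $f$.
\item If $\beta=0$, then for each $\alpha>0$ we have $|\nabla f(q_t)|\le\alpha$ at some time
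\[
t\le C\,\big(\log(2+|q_0|)\big)^{2k+2},\qquad k=\min(r,m+n),
\]
where $C$ depends only on $F$, $\eta$ and $\alpha$.
\end{enumerate}
\end{theorem}

The proof (SI Secs.~\ref{si:global} and~\ref{si:polylog}) takes $\Psi=\|\Delta\|_*$. The effective sharpness is then at most $2\|UV^\top\|_*$, which is invariant under the symmetry.

\textbf{Avoiding instability is slow.}
Take $F_\delta$ with $Y=I_2$, and start from $U_0=\mathrm{diag}(s,\frac12)$ and $V_0=\mathrm{diag}(\frac1s,\frac12)$ with $s$ large. A learning rate below the stability limit at $q_0$ is $O(s^{-2})$. Only the second diagonal entries move, each by $O(\eta)$ per step, so reaching a small gradient takes at least of order $|q_0|^2$ steps. Part (b) replaces this by a power of $\log|q_0|$, uniformly over initializations.

\textbf{Two restrictions that cannot be dropped.}
For the non-Lipschitz loss $\frac12(xy)^2$, gradient descent on the line $x=y=s$ is $s\mapsto s(1-\eta s^2)$. For three factors and $F(w)=\sqrt{1+w^2}-1$, gradient descent on $F(xyz)$ along $x=y=z=s$ is $s\mapsto s-\eta s^2F'(s^3)$. For every $\eta$, both diverge when $s$ is large.

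\textbf{The exact critical learning rate.}
Among exact factorizations $UV^\top=Y$, the sharpness $\|U\|^2+\|V\|^2$ is at least $2\|Y\|$, with equality for balanced factors \cite{mulayoff}. A finer choice of $\Psi$ shows that this local obstruction is the only one.

\begin{theorem}[Critical learning rate]
\label{thm:exact}
Let $f(U,V)=F_\delta(UV^\top)$ with $Y\ne0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $2\eta\|Y\|<\chi_\beta$, there is $\delta_0=\delta_0(Y,\eta,\beta)>0$ such that, for all $\delta\le\delta_0$, every width and every initialization, the trajectory is bounded and $\sum_t|\nabla f(q_t)|^2<\infty$.
\item Let $\beta=0$, $\eta<1/\|Y\|$ and $\delta\le\delta_0$. If $Y$ has rank $\min(m,n)$ and $r\ge m+n$, then $q_t$ converges to a point with $UV^\top=Y$ whenever $\binom{U_0}{V_0}$ has rank $m+n$. This is the case for almost every initialization.
\item Let $\beta=0$, $\eta>1/\|Y\|$ and $\eta\delta<1$. Then the initializations from which $q_t$ converges to a point with $UV^\top=Y$ form a null set.
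\end{enumerate}
\end{theorem}

We stress that $\delta_0$ does not depend on the initialization. No alignment between the factors and $Y$ is assumed, and $Y$ may have repeated singular values. The proof is in SI Sec.~\ref{si:exact}. Part (c) is the standard instability argument, included to show that (b) is sharp.

\section{At any depth, the flattest rescaling sets the learning rate}
\label{sec:deep}

Now let $\p$ consist of diagonal matrices, and suppose that $\Omega$ and $\Phi$ are invariant under $q\mapsto e^Aq$ for $A\in\p$. This covers the neuron rescalings of a ReLU network of any depth, the scale symmetries of normalization layers, and their combinations. For a ReLU network, $\Phi(q)$ lists the outputs on the training inputs, and $\Omega$ is the set where no preactivation vanishes on those inputs.

We call a solution $q^\circ\in\Omega$ of $\Phi(q^\circ)=Y$ \emph{nondegenerate} if it has no zero coordinate and $\ker J(q^\circ)=\p q^\circ$. The second condition says that, to first order, the data determine the parameters up to rescaling. It requires enough data and the absence of other redundancies (see \cite{grigsby} for the latter). Define the orbit and its least sharpness by
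\[
O=\{e^Aq^\circ:A\in\p\},\qquad \lambda_*=\inf_{q\in O}\|J(q)\|^2 .
\]

\begin{theorem}[Stability is decided by the orbit]
\label{thm:deep}
Suppose that the gradient flow of $\frac12|\Phi-Y|^2$ from $q_0$ stays in $\Omega$ and converges to a nondegenerate solution $q^\circ$. Let $f=F_\delta\circ\Phi$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\eta\lambda_*<\chi_\beta$, there is $\delta_0>0$, which may depend on $q_0$, such that for all $\delta\le\delta_0$ the iterates of Eq.~\ref{eq:hb} from $q_0$ stay in $\Omega$ and converge to a point of $O$.
\item If $\beta=0$ and $\eta\lambda_*>2$, then for every $\delta$ each point of $O$ has a neighborhood that almost every trajectory started in it leaves.
\end{enumerate}
\end{theorem}

The ratio $\|J(q^\circ)\|^2/\lambda_*$ is arbitrary, and any number of Hessian eigenvalues at $q^\circ$ may exceed $2/\eta$. The proof (SI Sec.~\ref{si:deep}) picks a stable point $q^*\in O$ and takes $\Psi$ to be the Legendre transform of $A\mapsto\ip{q^*}{e^Aq^*}$. The inequality $(1+x)e^{-x}\le1$ then shows that the effective sharpness is at most $\|J(q^*)\|^2$ \emph{on the whole orbit}. For a fully scale-invariant network $\lambda_*=0$, and every learning rate is allowed.

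\textbf{The motion of the charges is necessary.}
The ablation in \cite{tk} restores the filter norms after every step. Its analogue here is to rescale the parameters after every gradient step so that $\mu_t=\mu_0$. The only point of $O$ with this charge is $q^\circ$ (SI Sec.~\ref{si:deep}). By Eq.~\ref{eq:noether} the correction is of second order, so $q^\circ$ remains linearly unstable when $\eta\|J(q^\circ)\|^2>2$. Thus the gain from $2/\|J(q^\circ)\|^2$ to $2/\lambda_*$ is due entirely to symmetry breaking.

\section{Related works and future directions}

\textbf{Auto rate-tuning.}
Arora, Li and Lyu \cite{all} proved that scale-invariant parameters need no tuning of their learning rate. Li et al.\ \cite{lirobust} showed that, with weight decay, the scale of initialization then costs only logarithmic time. They used an unbalanced factorization with the squared loss as an example of what fails without scale invariance. Theorem~\ref{thm:global} obtains guarantees of the same type for factorizations, using a Lipschitz loss in place of normalization and weight decay. Extending it to minibatch noise, and to the non-convex $F$ that arises for an attention head inside a larger network, is open.

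\textbf{Large learning rates in factorized models.}
The closest precedent is by Ahn et al.\ \cite{ahn}, who analyzed $F(xy)$ for two scalars and an even, convex, Lipschitz $F$ above the stability limit. Other scalar models are treated in \cite{wangreg,kreisler,gan}. For the squared loss, Wang et al.\ \cite{wang} discovered the balancing effect of large steps. Liang and Mont\'ufar \cite{liang} found the exact critical step for a scalar target and for matrix initializations that decouple, and Moon \cite{moon} studied rank-one factorization. In these works on the squared loss the admissible step depends on the initialization, as it does in the small-step theory for general matrices \cite{du,zhangpeyre}. To our knowledge, Theorems~\ref{thm:global} and~\ref{thm:exact} are the first convergence results for unmodified constant-step gradient descent on general matrix factors in which it does not. We do not know whether $\chi_\beta$ is optimal for $\beta>0$, or whether the exponent $2k+2$ can be lowered.

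\textbf{Flat minima and the edge of stability.}
Mulayoff and Michaeli \cite{mulayoff} characterized the flattest minima of linear networks. Their sharpness marks the largest step at which a set of initializations of positive measure converges \cite{minsharp}, and MacDonald and Vidal \cite{macdonald} describe the dynamics near such minima. Theorems~\ref{thm:exact} and~\ref{thm:deep} show that, for the pseudo-Huber loss, the flattest point also governs trajectories that start arbitrarily far from it. Self-stabilization \cite{damian} and central flows \cite{central} explain how oscillations reduce sharpness, and \cite{borras} computes the resulting drift of the charges in the central flow model. Our argument works with the iterates themselves and does not track eigenvectors. The main remaining case is that of overparameterized deep networks, whose solutions can also drift in directions that are not symmetries.

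\textbf{Lyapunov functions from symmetry.}
Josz \cite{josz} builds Lyapunov functions from conserved quantities for normalized gradient descent with small steps, and Ziyin et al.\ \cite{ziyin} study the equilibria of charges under gradient noise. The convex function in SI Sec.~\ref{si:deep} is that of Kempf and Ness \cite{kn}. Averaging convexity inequalities over the past is the multiplier method of Zames and Falb \cite{zf}, used in optimization by Lessard et al.\ \cite{lessard}. We treat the curvature of $\Phi$ as a weak convexity error, as in \cite{davis}. The constant $\chi_\beta$ also arises in the circle-criterion analysis of the heavy ball method \cite{ugrinovskii}. Our contribution is to close this feedback loop with Noether's identity, so that no bound on the Jacobian is needed. Finding suitable potentials $\Psi$ for non-commuting symmetries beyond two factors is a natural next step.

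\section{Conclusion}
Rescale symmetry makes the sharpness of a network arbitrary. In the settings studied here, the breaking of that symmetry by finite steps removes the consequences for the learning rate. Oscillations spend a convex potential of the Noether charges, and the admissible learning rates are determined by quantities that rescaling does not change.

\begin{thebibliography}{99}\small
\bibitem{tk} H.~Tanaka, D.~Kunin. Noether's learning dynamics: role of symmetry breaking in neural networks. NeurIPS, 2021.
\bibitem{dinh} L.~Dinh, R.~Pascanu, S.~Bengio, Y.~Bengio. Sharp minima can generalize for deep nets. ICML, 2017.
\bibitem{pathsgd} B.~Neyshabur, R.~Salakhutdinov, N.~Srebro. Path-SGD: path-normalized optimization in deep neural networks. NeurIPS, 2015.
\bibitem{lirobust} Z.~Li, S.~Bhojanapalli, M.~Zaheer, S.~Reddi, S.~Kumar. Robust training of neural networks using scale invariant architectures. arXiv:2202.00980.
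\bibitem{all} S.~Arora, Z.~Li, K.~Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
\bibitem{du} S.~Du, W.~Hu, J.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
\bibitem{kunin} D.~Kunin, J.~Sagastuy-Brena, S.~Ganguli, D.~Yamins, H.~Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
\bibitem{liarora} Z.~Li, S.~Arora. An exponential learning rate schedule for deep learning. ICLR, 2020.
\bibitem{mulayoff} R.~Mulayoff, T.~Michaeli. Unique properties of flat minima in deep networks. ICML, 2020.
\bibitem{grigsby} E.~Grigsby, K.~Lindsey, D.~Rolnick. Hidden symmetries of ReLU networks. ICML, 2023.
\bibitem{ahn} K.~Ahn, S.~Bubeck, S.~Chewi, Y.~T.~Lee, F.~Suarez, Y.~Zhang. Learning threshold neurons via edge of stability. NeurIPS, 2023.
\bibitem{wangreg} Y.~Wang, Z.~Xu, T.~Zhao, M.~Tao. Good regularity creates large learning rate implicit biases: edge of stability, balancing, and catapult. arXiv:2310.17087.
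\bibitem{kreisler} I.~Kreisler, M.~S.~Nacson, D.~Soudry, Y.~Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. ICML, 2023.
\bibitem{gan} E.~Gan. Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653.
\bibitem{wang} Y.~Wang, M.~Chen, T.~Zhao, M.~Tao. Large learning rate tames homogeneity: convergence and balancing effect. arXiv:2110.03677.
\bibitem{liang} S.~Liang, G.~Mont\'ufar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.
\bibitem{moon} J.~Moon. State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993.
\bibitem{zhangpeyre} S.~Y.~Zhang, G.~Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
\bibitem{minsharp} Minimal sharpness of linear networks. arXiv:2612.07630.
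\bibitem{macdonald} L.~E.~MacDonald, R.~Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
\bibitem{damian} A.~Damian, E.~Nichani, J.~Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
\bibitem{central} J.~Cohen, A.~Damian, A.~Talwalkar, Z.~Kolter, J.~Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
\bibitem{borras} N.~Elosegui Borras, G.~Arvanitidis. Symmetry breaking at the edge of stability via central flow analysis. arXiv:2611.06718.
\bibitem{josz} C.~Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177.
\bibitem{ziyin} L.~Ziyin, M.~Wang, H.~Li, L.~Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.
\bibitem{kn} G.~Kempf, L.~Ness. The length of vectors in representation spaces. Lecture Notes in Math.\ 732, 1979.
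\bibitem{zf} G.~Zames, P.~Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J.\ Control, 1968.
\bibitem{lessard} L.~Lessard, B.~Recht, A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J.\ Optim., 2016.
\bibitem{davis} D.~Davis, D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J.\ Optim., 2019.
\bibitem{ugrinovskii} V.~Ugrinovskii, I.~Petersen, I.~Shames. Global convergence and asymptotic optimality of the heavy ball method for a class of nonconvex optimization problems. IEEE Control Systems Letters, 2022.
\bibitem{ps} R.~Powers, E.~St{\o}rmer. Free states of the canonical anticommutation relations. Comm.\ Math.\ Phys., 1970.
\bibitem{rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\clearpage
\appendix
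\part*{Supplementary Information}

\section{The proof of the balance inequality}
\label{si:balance}

Write $S=S_T$ and $f_t=f(q_t)$. For $t<0$ set $q_t=q_0$, and define $W_t,J_t,G_t,g_t,f_t$ accordingly. Let $\rho=1-\theta$ and $w_j=\theta\rho^{j-1}$ for $j\ge1$. The moving average of a sequence is $\bar x_t=\sum_{j\ge1}w_jx_{t-j}$, and it satisfies $\bar x_{t+1}=\rho\bar x_t+\theta x_t$. Define
\[
H_t=G_t-\bar G_t,\qquad
e_t=\sum_jw_j\ip{G_{t-j}-G_t}{W_{t-j}-W_t}\ge0,\qquad
\omega_t=\frac{|J_t^\top\bar G_t|^2}{\Gamma^2}+\frac{Me_t}{\Gamma}.
\]

\begin{lemma}
\label{lem:filter}
Assume Eqs.~\ref{eq:F} and~\ref{eq:curv}, and $\theta\le\frac12$. With $C=C(\beta)$,
\begin{gather}
\frac\eta L\sum_{0\le t<T}|H_t|^2\le\Big(\frac{1+\beta}2+C\theta\Big)S+C(\I+B_T),\label{eq:high}\\
\eta^2\Gamma^2\sum_{0\le t<T}\omega_t\le C(\theta S+\I),\label{eq:low}\\
F(W')\ge F(W_t)+\ip{\bar G_t}{W'-W_t}-e_t\qquad\text{for all }W'.\label{eq:subgrad}
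\end{gather}
\end{lemma}

\begin{proof}
Put $d_t=q_t-\bar q_t$ and $s_t^2=\sum_jw_j|q_t-q_{t-j}|^2$. By Cauchy--Schwarz and $\sum_jw_jj^2\le2/\theta^2$,
\begin{equation}
\label{eq:lag}
\sum_{t\le T}|q_t-q_{t-j}|^2\le j^2S,\qquad\sum_{t\le T}s_t^2\le\frac{2S}{\theta^2}.
\end{equation}

\emph{Convexity.} A convex $L$-smooth function satisfies $F(W_s)\ge F(W_t)+\ip{G_t}{W_s-W_t}+|G_s-G_t|^2/(2L)$. We average this over $s=t-j$ and use Eq.~\ref{eq:curv}. With $\mathrm{Var}_t=\sum_jw_j|G_{t-j}-\bar G_t|^2$, we get
\[
\frac{|H_t|^2+\mathrm{Var}_t}{2L}\le\bar f_t-f_t+\ip{g_t}{d_t}+\Gamma Ms_t^2 .
\]
We have $\mathrm{Var}_0=0$ and $\mathrm{Var}_{t+1}=\rho\mathrm{Var}_t+\rho\theta|H_t|^2$. Hence, summing over $0\le t<T$,
\[
\sum\mathrm{Var}_t=\rho\sum|H_t|^2-\frac{\mathrm{Var}_T}\theta,\qquad\sum(\bar f_t-f_t)=\frac{f_0-\bar f_T}\theta .
\]
Since $|\nabla F|^2\le2LF$, we have $\mathrm{Var}_T\le2L\bar f_T$. Using $\eta\Gamma M=\theta^3$ and Eq.~\ref{eq:lag}, we conclude that
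\begin{equation}
\label{eq:conv}
\frac{(1+\rho)\eta}{2L}\sum|H_t|^2\le\I+\eta\sum\ip{g_t}{d_t}+2\theta S .
\end{equation}

\emph{The equation of motion.} We have $d_0=0$ and $d_t=\rho d_{t-1}+v_t$. Let $D=\sum_{t=1}^T(|d_t|^2-\rho^2|d_{t-1}|^2)$. Then $D\ge|d_T|^2$ and $D\ge\theta\sum_{t\le T}|d_t|^2$. Expanding squares gives
\[
2\rho\sum_{t=1}^T\ip{v_t}{d_{t-1}}=D-S,\qquad2\sum_{t=1}^T\ip{v_t}{d_t}=D+S .
\]
Substituting $\eta g_t=\beta v_t-v_{t+1}$, we find
\begin{align*}
\eta\sum_{0\le t<T}\ip{g_t}{d_t}
&=\frac{\rho^{-1}+\beta}2S-\frac{\rho^{-1}-\beta}2D-\beta\ip{v_T}{d_T}\\
&\le\frac{\rho^{-1}+\beta}2S-\frac{1-\beta}4D+\frac{B_T}{1-\beta}.
\end{align*}
Together with Eq.~\ref{eq:conv}, this proves Eq.~\ref{eq:high}. As $B_T\le S$, it also gives $D\le C(S+\I)$.

\emph{The averaged gradient.} We average the equation of motion. Since $\bar v_{t+1}=\theta d_t$ and negative times carry weight $\rho^t$,
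\[
\eta\bar g_t=\theta(\beta d_{t-1}-d_t)+\rho^t\eta g_0 .
\]
Let $y_t=\eta J_t^\top\bar G_t$. By Eq.~\ref{eq:curv}, $|y_t-\eta\bar g_t|\le\theta^3s_t$. Therefore
\begin{equation}
\label{eq:y}
\sum_{0\le t<T}|y_t|^2\le C(\theta D+\I+\theta^4S)\le C(\theta S+\I).
\end{equation}
Next, Eq.~\ref{eq:curv} gives $\ip{G_s-G_t}{W_s-W_t}\le\ip{g_s-g_t}{q_s-q_t}+2\Gamma M|q_s-q_t|^2$. We have $\eta^2\sum_{0\le t<T}|g_t|^2\le4S$, and so $\eta^2\sum_{0\le t<T}\sum_jw_j|g_{t-j}-g_t|^2\le C(S+\I)$. By Cauchy--Schwarz and Eq.~\ref{eq:lag}, $\eta\sum e_t\le C(S+\I)/\theta$. Thus $\eta^2\Gamma M\sum e_t\le C\theta^2(S+\I)$, and Eq.~\ref{eq:low} follows.

Finally, $F(W')\ge F(W_s)+\ip{G_s}{W'-W_s}$ and $F(W_s)\ge F(W_t)+\ip{G_t}{W_s-W_t}$. Adding these and averaging over $s=t-j$ gives Eq.~\ref{eq:subgrad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
Let $b=\sum_jb_j=(1+\beta)/(1-\beta)$. By convexity, $\Psi(\mu_t)-\Psi(\mu_{t-1})\le(\mu_t-\mu_{t-1})(A_t)$. We insert Eq.~\ref{eq:noether}, sum over $t$, and add the identity $\sum_{t=1}^T\sum_jb_j|v_{t-j}|^2=bS-2B_T/(1-\beta)$. This gives
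\begin{equation}
\label{eq:spend}
\Psi(\mu_T)-\Psi(\mu_0)+bS-\frac{2B_T}{1-\beta}\le\sum_{t=1}^T\sum_{0\le j<t}b_j\ip{v_{t-j}}{(I+A_t)v_{t-j}} .
\end{equation}
We now express each past velocity through the current Jacobian. For $1\le s\le T$, let $\xi_s=\sum_{i=1}^s\beta^{i-1}H_{s-i}$. Then
\[
|\xi_s|\le\frac{2\Gamma}{1-\beta},\qquad\sum_{s=1}^T|\xi_s|^2\le\frac1{(1-\beta)^2}\sum_{0\le t<T}|H_t|^2 .
\]
We have $v_s=-\sum_{i=1}^s\beta^{i-1}\eta g_{s-i}$ and $\eta g_u=\eta J_u^\top H_u+y_u$. So, for $s=t-j$,
\[
v_s=-\eta J_t^\top\xi_s+z_{t,j},\qquad|z_{t,j}|\le\sum_{i=1}^s\beta^{i-1}\big(|y_{s-i}|+2\theta^3|q_t-q_{t-j-i}|\big).
\]
By Minkowski's inequality and Eqs.~\ref{eq:lag} and~\ref{eq:y}, $\sum_t|z_{t,j}|^2\le C(\theta S+\I)+C\theta^6(j+1)^2S$. Hence $\sum_{t,j}b_j|z_{t,j}|^2\le C(\theta S+\I)$. Moreover,
\begin{align*}
\ip{v_s}{(I+A_t)v_s}
&\le\eta^2(\Lambda+\kappa_t)|\xi_s|^2+(1+a)\big(2|v_s||z_{t,j}|+|z_{t,j}|^2\big)\\
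&\le\eta^2\Lambda|\xi_s|^2+C\eta^2\Gamma^2\kappa_t+\frac\varepsilon4|v_s|^2+C|z_{t,j}|^2 .
\end{align*}
By Eq.~\ref{eq:high} and $\eta L\Lambda\le(1-\varepsilon)\chi_\beta$, we have $\eta^2\Lambda\sum_s|\xi_s|^2\le(1-\varepsilon+C\theta)S+C(\I+B_T)$. The right side of Eq.~\ref{eq:spend} is therefore at most
\[
b\Big(1-\frac{3\varepsilon}4+C\theta\Big)S+C\Big(\eta^2\Gamma^2\sum_t\kappa_t+\I+B_T\Big).
\]
Since $b\ge1$, the theorem follows once $C\theta\le\varepsilon/4$.
\end{proof}

\section{Convergence from every initialization}
\label{si:global}

In Secs.~\ref{si:global}--\ref{si:exact} we have $W=UV^\top$, so Eq.~\ref{eq:curv} holds with $M=1$ and $\theta^3=\eta\Gamma$. A symmetric $r\times r$ matrix $A$ acts on parameters by $(U,V)\mapsto(UA,-VA)$, and $\mu(q)(A)=\tr(A\Delta)$. Since $J^\top\xi=(\xi V,\xi^\top U)$,
\begin{equation}
\label{eq:split}
\lambda_{\max}\big(J(I+A)J^\top\big)\le\lambda_{\max}\big(U(I-A)U^\top\big)+\lambda_{\max}\big(V(I+A)V^\top\big).
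\end{equation}

\subsection{The overlap of the two factors}
Let $P=U^\top U$ and $Q=V^\top V$, and let $\Delta_\pm$ be the positive and negative parts of $\Delta=P-Q$. Define the overlap
\[
\nu(q)=|q|^2-\|\Delta\|_*=\min_{\|A\|\le1}\ip q{(I-A)q}.
\]
The minimum is attained at $A=\sign\Delta$, which is a subgradient of $\|\Delta\|_*$.

\begin{lemma}
\label{lem:overlap}
For all $q$, $v$ and $\xi$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\lambda_{\max}(J(I+\sign\Delta)J^\top)\le\nu(q)\le2\|W\|_*$;
\item $|\ip\xi W|\le|J^\top\xi|\sqrt{\nu(q)/2}$;
\item $\nu(q+v)\le2\nu(q)+4|v|^2$;
\item $\tr(P\Delta_-)+\tr(Q\Delta_+)\le|W|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=\sign\Delta$, so that $0\preceq I\pm A\preceq2I$.

(i) The two matrices on the right of Eq.~\ref{eq:split} are positive semidefinite, and their traces add up to $\nu$. The Powers--St{\o}rmer inequality \cite{ps} states that $|P^{1/2}-Q^{1/2}|^2\le\|P-Q\|_*$ for $P,Q\succeq0$. It gives $\nu\le2\tr(P^{1/2}Q^{1/2})\le2\|P^{1/2}Q^{1/2}\|_*=2\|W\|_*$, where the last step uses the polar decompositions of $U$ and $V$.

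(ii) Since $Jq=2W$ and $JAq=0$, we have $2\ip\xi W=\ip{J^\top\xi}{(I-A)q}$. Also $|(I-A)q|^2\le2\nu$.

(iii) We have $\nu(q+v)\le\ip{q+v}{(I-A)(q+v)}\le2\nu(q)+2\ip v{(I-A)v}$.

(iv) The left side equals $\frac12\ip{P+Q}{\Delta_++\Delta_-}-\frac12|\Delta|^2$. This is at most $\frac14|P+Q|^2-\frac14|P-Q|^2=\tr(PQ)=|W|^2$.
\end{proof}

By Eq.~\ref{eq:coercive} and convexity, $\gamma(\|W_t\|_*-R)\le\ip{G_t}{W_t}$. By Eq.~\ref{eq:subgrad} with $W'=0$, also $\gamma(\|W_t\|_*-R)\le\ip{\bar G_t}{W_t}+e_t$. Parts (i) and (ii) give $\ip\xi W\le\frac\gamma2\|W\|_*+\frac1{2\gamma}|J^\top\xi|^2$. Hence
\begin{equation}
\label{eq:Wbound}
\|W_t\|_*\le2R+\frac{|g_t|^2}{\gamma^2},\qquad\qquad\|W_t\|_*\le2R+\frac{2\Gamma^2}{\gamma^2}\,\omega_t .
\end{equation}

\subsection{Removing the boundary term}

\begin{lemma}
\label{lem:close}
Assume Eq.~\ref{eq:coercive}. Suppose that the hypotheses of Theorem~\ref{thm:balance} hold for every $T$, with $\Psi\ge0$ and
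\[
\eta^2\Gamma^2\sum_{t=1}^T\kappa_t\le K(\theta S_{T+1}+\I)
\]
for some $K\ge1$. There is $C=C(\beta,\varepsilon,a)$ such that, if $K\theta\le1/C$, then the trajectory is bounded and
\[
\eta^2\sum_{t\ge0}|g_t|^2\le4S_\infty\le C\big(\Psi(\mu_0)+K\I\big).
\]
\end{lemma}

\begin{proof}
If $g_0=0$ the trajectory is constant, so assume $S_1>0$. Since $|g_t|\le\Gamma|q_t|$, we have $|v_{t+1}|\le\frac{\theta^3}{1-\beta}\max_{s\le t}|q_s|$, and so $|q_t|\le(1+\frac{\theta^3}{1-\beta})^t|q_0|$. For small $\theta$, the positive sequence $S_t(1+\theta)^{-t}$, $t\ge1$, therefore tends to zero. It follows that there are infinitely many $T$ for which it attains its running minimum at $t=T+1$.

For such $T\ge1$ we have $S_{T+1}\le2S_T$ and, for $2\le s\le T$,
\[
|v_s|^2\le S_{T+1}-S_{s-1}\le(T+2-s)\,\theta S_{T+1}.
\]
As $|v_1|^2\le\I$, this gives $B_T\le C\theta S_T+\I$. Eq.~\ref{eq:balance} now reads $\frac\varepsilon2S_T\le\Psi(\mu_0)+CK(\theta S_T+\I)$. We absorb the term $CK\theta S_T$ and let $T\to\infty$ along these times.

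By Eq.~\ref{eq:noether}, $\|\Delta_t-\Delta_0\|_*\le bS_\infty$. Since $|q_t|^2\le\|\Delta_t\|_*+2\|W_t\|_*$, Eq.~\ref{eq:Wbound} shows that $q_t$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}(a)]
Take $\Psi=\|\Delta\|_*$, $A_t=\sign\Delta_t$, $a=1$ and $\varepsilon=\frac12$. By Lemma~\ref{lem:overlap}(i), (iii) and Eq.~\ref{eq:Wbound},
\[
\lambda_t\le\nu(q_t)\le4\|W_{t-1}\|_*+4|v_t|^2\le\underbrace{8R}_{\Lambda}+\underbrace{8(\Gamma/\gamma)^2\omega_{t-1}+4|v_t|^2}_{\kappa_t}.
\]
Note that $\gamma\le\Gamma$ and $\eta^2\Gamma^2=\theta^6$. So Eq.~\ref{eq:low} gives
\begin{equation}
\label{eq:kappa}
\eta^2\Gamma^2\sum_{t=1}^T\kappa_t\le K(\theta S_T+\I),\qquad K=C(\beta)\,(\Gamma/\gamma)^2 .
\end{equation}
For small $c_\beta$, the assumption on $\eta$ gives $\eta L\Lambda\le\chi_\beta/2$ and makes $K\theta$ as small as we need. Thus Lemma~\ref{lem:close} applies.

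It remains to bound its right side. We have $\Psi(\mu_0)\le|q_0|^2$. Eq.~\ref{eq:coercive} and $\inf F=0$ give $F(0)\le\gamma R$, so $f(q_0)\le\Gamma(R+|q_0|^2)$. Hence $K\I\le2K\theta^2(R+|q_0|^2)\le2(R+|q_0|^2)$.
\end{proof}

\section{Polylogarithmic time}
\label{si:polylog}

Here we prove Theorem~\ref{thm:global}(b). Let $\beta=0$, and let constants depend on $F$, $\eta$ and $\alpha$. Suppose that $|g_t|>\alpha$ for $0\le t\le T$, and put $x_t=|v_{t+1}|^2=\eta^2|g_t|^2$. Our aim is to bound $T$.

\subsection{Only charges at the scale of the oscillation can be spent}
By part (a), $\eta^2\alpha^2\le x_t\le C(1+|q_0|^2)$ for $t\le T$. Eq.~\ref{eq:Wbound} then gives $\|W_t\|_*\le Cx_t$, and hence $f(q_t)\le Cx_t$. We apply Eqs.~\ref{eq:balance} and~\ref{eq:kappa} to the trajectory restarted at $q_s$. The boundary term $B_T$ vanishes when $\beta=0$, so for $s\le t\le T$,
\begin{equation}
\label{eq:restart}
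\sum_{u=s}^tx_u\le C\big(x_s+\|\Delta_s\|_*-\|\Delta_{t+1}\|_*\big).
\end{equation}
Also $\|\Delta_{u+1}-\Delta_u\|_*\le x_u$ by Eq.~\ref{eq:noether}.

\begin{lemma}
\label{lem:dormant}
Let $u<T$, and let $\tau>0$ satisfy $\tau\ge|W_u|$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $\Delta_u$ for $(\tau,\infty)$ and $(-\infty,-\tau)$, acting on both factors from the right. Then $|v_{u+1}\Pi_\pm|^2\le Cx_u(x_u+x_{u+1})/\tau$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:overlap} gives $\nu(q_{u+1})\le Cx_u$ and $\gamma(\|W_{u+1}\|_*-R)\le|g_{u+1}|\sqrt{\nu(q_{u+1})}$. So $w=|W_u|+|W_{u+1}|$ satisfies $w^2\le Cx_u(x_u+x_{u+1})$. Dropping the index $u$, we have
\[
W_{u+1}=W-\eta(UU^\top G+GVV^\top)+\eta^2GW^\top G .
\]
Since $\ip{UU^\top G}{GVV^\top}=|U^\top GV|^2\ge0$, we get $|UU^\top G|\le Cw$.

Now $g\Pi_+=(GV\Pi_+,h^\top)$, where $h=\Pi_+U^\top G$. By Lemma~\ref{lem:overlap}(iv), $|V\Pi_+|^2\le|W|^2/\tau$, which bounds the first component. For the second, $P=\Delta+Q$ gives
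\[
\ip h{\Delta h}=\ip{Uh}{UU^\top G}-\ip{Vh}{W^\top G}.
\]
Here $|Vh|^2\le|W|^2|h|^2/\tau\le\tau|h|^2\le\ip h{\Delta h}$, and $|Uh|^2=\ip h{\Delta h}+|Vh|^2\le2\ip h{\Delta h}$. Hence $\tau|h|^2\le\ip h{\Delta h}\le Cw^2$. The case of $\Pi_-$ follows by exchanging $U$ and $V$.
\end{proof}

The matrix $\Delta$ has at most $k$ nonzero singular values $\sigma_i$. Let $\Theta_\tau(\Delta)=\sum_i\min(\sigma_i,\tau)\in[0,k\tau]$. The function $\|\Delta\|_*-\Theta_\tau(\Delta)$ is convex, with subgradient $\Pi_+-\Pi_-$. In one step it therefore decreases by at most $|v_{u+1}\Pi_+|^2+|v_{u+1}\Pi_-|^2$. We insert this into Eq.~\ref{eq:restart} and use Lemma~\ref{lem:dormant} to absorb these decreases into the left side. For suitable $C_1,C_2\ge1$ and all $s\le t<T$, we obtain
\begin{equation}
\label{eq:trunc}
\tau\ge C_1\max_{s\le u\le t+1}x_u\quad\Longrightarrow\quad\sum_{u=s}^tx_u\le C_2\big(x_s+\Theta_\tau(\Delta_s)-\Theta_\tau(\Delta_{t+1})\big).
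\end{equation}
Applying this on $[s,t-1]$ with the smallest allowed $\tau$ gives, for all $s\le t\le T$,
\begin{equation}
\label{eq:max}
\sum_{u=s}^tx_u\le C_3\max_{s\le u\le t}x_u .
\end{equation}

\subsection{Counting records}
Round each $x_u$ up to a power of two. The bound $\|\Delta_{u+1}-\Delta_u\|_*\le x_u$ and Eqs.~\ref{eq:trunc} and~\ref{eq:max} remain true after a change of constants. Fix $s\le T$. Call $t\in[s,T]$ a \emph{record from $s$} if $x_t=\max_{s\le u\le t}x_u$, and list the values at the records as $x_s=r_1\le\dots\le r_l$. By Eq.~\ref{eq:max}, no value occurs more than $C_3$ times in this list.

Let $c=1/(2C_2(k+1))$ and $C_4=C_1+C_3$. \emph{We claim that if $i<l$ and $cr_i\ge r_1$, then $\Delta_s$ has a singular value in $[cr_i,C_4r_{i+1}]$.} Suppose it has none. Let $t<T$ be the time of $r_i$, and take $\tau=C_1r_{i+1}$, which is allowed in Eq.~\ref{eq:trunc}. By Eq.~\ref{eq:max}, $\|\Delta_{t+1}-\Delta_s\|\le C_3r_i$. So the singular values that exceed $C_4r_{i+1}$ at time $s$ still exceed $\tau$ at time $t+1$. The others are less than $cr_i$ at time $s$. Thus $\Theta_\tau(\Delta_s)-\Theta_\tau(\Delta_{t+1})\le kcr_i$. Eq.~\ref{eq:trunc} then gives $r_i\le C_2(k+1)cr_i=r_i/2$, a contradiction.

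If $\sigma$ is the singular value given by the claim, then either $cr_i\le\sigma\le C_4r_i$, or $r_i$ is the largest record value below $\sigma/C_4$. Hence every record value is within a constant factor of one of at most $2k+2$ numbers: $r_1$, $r_l$, and two for each nonzero singular value of $\Delta_s$. The $x_u$ range over at most $C\log(2+|q_0|)$ powers of two, and multiplicities are bounded. So there are at most $C(\log(2+|q_0|))^{2k+2}$ possible lists.

Different times $s$ have different lists. Indeed, passing from $s+1$ to $s$ deletes the values below $x_s$ and adds one copy of $x_s$. The vector of multiplicities, read from the largest value downward, thus increases strictly in lexicographic order. We conclude that $T+1\le C(\log(2+|q_0|))^{2k+2}$. \qed

\section{The critical learning rate of matrix factorization}
\label{si:exact}

\subsection{A potential with the optimal effective sharpness}
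Let $\sigma=\|Y\|$, $E=W-Y$ and $\delta\le1$. We have $\delta|E|-\delta^2\le F_\delta\le\delta|E|$. With $d=\min(m,n)$, Eq.~\ref{eq:coercive} therefore holds for $\gamma=\delta/\sqrt d$ and $R=\sqrt d(2|Y|+1)$. Below, $C_Y$ denotes constants that depend only on $Y$. By Eq.~\ref{eq:Wbound} and Lemma~\ref{lem:overlap}(i),
\begin{equation}
\label{eq:crude}
\nu(q_t)\le2\|W_t\|_*\le C_Y(1+\omega_t).
\end{equation}
Fix an integer $l\ge1$, and let $C_l$ denote constants that depend only on $Y$ and $l$. For $1\le j\le l$, define
\[
\tau_j=2^j\sigma,\qquad\varphi_j(x)=\frac{\max(-\tau_j,\min(x,\tau_j))}{2\sigma},\qquad\varphi=\frac1l\sum_j\varphi_j,\qquad\psi(x)=\int_0^x\varphi .
\]
The function $\Psi=\tr\psi(\Delta)$ is convex and nonnegative. Its gradient is $A=\varphi(\Delta)$, and $\|A\|\le2^l$.

\begin{lemma}
\label{lem:sharp}
For every $\Lambda>2\sigma$ there are $l$, $\zeta\in(0,1]$ and $K_0$, depending only on $Y$ and $\Lambda$, such that $\lambda_t\le\Lambda+K_0\omega_t$ whenever $\delta\le\zeta$.
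\end{lemma}

\begin{proof}
We drop the index $t$, and write $\Pi_{\le\tau}$, $\Pi_{>\tau}$ and so on for the spectral projections of $\Delta$.

\emph{A crude bound.} We have $\tr(P\Pi_{\le0})+\tr(Q\Pi_{>0})\le\nu$. Using $P=\Delta+Q$ on the spectrum in $(0,\tau]$, and then the symmetric argument, we get
\begin{equation}
\label{eq:cut}
|U\Pi_{\le\tau}|^2,\ |V\Pi_{\ge-\tau}|^2\le\nu+(m+n)\tau .
\end{equation}
Since $1-\varphi\le0$ above $\tau_l$ and $1+\varphi\le0$ below $-\tau_l$, Eqs.~\ref{eq:split}, \ref{eq:crude} and~\ref{eq:cut} give $\lambda\le C_l(1+\omega)$. This settles the case $\omega>\zeta$, with $K_0=C_l(1+1/\zeta)$. From now on we assume $\omega\le\zeta$, so that $\nu,|W|\le C_Y$.

\emph{One scale.} Fix $j$. Let $U_c,U_+,U_-$ be the products of $U$ with the spectral projections for $[-\tau_j,\tau_j]$, $(\tau_j,\infty)$ and $(-\infty,-\tau_j)$, and define $V_c,V_\pm$ likewise. Put
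\[
W_c=U_cV_c^\top,\qquad s_j=\|W_c\|,\qquad n_j=\tau_j(|U_-|^2+|V_+|^2).
\]
Since $\sum_j\tau_j\mathbf 1[x>\tau_j]\le2x$ for $x\ge0$, Lemma~\ref{lem:overlap}(iv) gives
\begin{equation}
\label{eq:nj}
\sum_jn_j\le2|W|^2\le C_Y .
\end{equation}
With $X=U_cU_c^\top$, we have $U_c\Delta U_c^\top=X^2-W_cW_c^\top$. As $\tau_j\ge2\sigma$ and $x-x^2/(2\sigma)\le\sigma/2$,
\[
U(I-\varphi_j(\Delta))U^\top\preceq X-\frac{X^2}{2\sigma}+\frac{W_cW_c^\top}{2\sigma}+\frac{\tau_j}\sigma U_-U_-^\top\preceq\Big(\frac\sigma2+\frac{s_j^2}{2\sigma}+\frac{\tau_j|U_-|^2}\sigma\Big)I .
\]
The symmetric bound holds for $V$. By Eq.~\ref{eq:split},
\begin{equation}
\label{eq:avg}
\lambda\le\sigma+\frac1{l\sigma}\sum_j(s_j^2+n_j).
\end{equation}

\emph{The bound on $s_j$.} Let $u,v$ be unit vectors with $W_cv=s_ju$ and $W_c^\top u=s_jv$. We have $W=W_c+U_+V_+^\top+U_-V_-^\top$. Since $\Delta$ is block diagonal, $U_c^\top U_\pm=V_c^\top V_\pm$. Therefore
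\[
s_j\,u^\top U_+V_+^\top v=v^\top V_cV_c^\top V_+V_+^\top v,\qquad s_j\,u^\top U_-V_-^\top v=u^\top U_-U_-^\top U_cU_c^\top u .
\]
By Eq.~\ref{eq:cut}, $|U_c|^2,|V_c|^2\le C_Y\tau_j$. It follows that $s_j\le C_l$ and
\[
s_j^2\le s_j\,u^\top Wv+C_Yn_j\le s_j\sigma+s_j\,u^\top Ev+C_Yn_j .
\]
To bound the middle term, let $\hat G=\bar G/\delta$. Then $|\hat G|\le1$ and $|\hat GV|^2\le\omega\le\zeta$. Eq.~\ref{eq:subgrad} with $W'=Y$ gives $\ip{\hat G}E\ge|E|-\delta-e/\delta\ge|E|-2\zeta$, and hence $\big|E-|E|\hat G\big|^2\le4\zeta|E|$. Also $s_j|\hat Gv|=|\hat GV_cU_c^\top u|\le C_l\sqrt\zeta$. Thus $s_j\,u^\top Ev\le C_l\sqrt\zeta$. Using $s_j\sigma\le(s_j^2+\sigma^2)/2$, we arrive at
\[
s_j^2\le\sigma^2+C_Yn_j+C_l\sqrt\zeta .
\]
With Eqs.~\ref{eq:nj} and~\ref{eq:avg}, this gives $\lambda\le2\sigma+C_Y/l+C_l\sqrt\zeta$. We choose $l$ large and then $\zeta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
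Choose $\Lambda>2\sigma$ and $\varepsilon>0$ with $\eta\Lambda=(1-\varepsilon)\chi_\beta$, and take $\kappa_t=K_0\omega_t$ from Lemma~\ref{lem:sharp}. By Eq.~\ref{eq:low} with horizon $T+1$, the bound on $\sum\kappa_t$ required in Lemma~\ref{lem:close} holds with a constant $K$ independent of $\delta$, $r$ and $q_0$. Since $\theta=(\eta\delta)^{1/3}$, that lemma applies for all small $\delta$. We also arrange that $\eta\delta_0<1$.
\end{proof}

\subsection{Global optimality and the converse}
We use the standard invariant cone argument in the following form.

\begin{lemma}
\label{lem:cone}
Let $h>1$ and $c\in(0,1)$. Let $X_t$ be symmetric matrices of norm at most $C$ with no eigenvalue of modulus in $(h-c,h+c)$, and let $\Pi_t$ project onto the eigenvalues of modulus above $h$. Suppose that all $\|X_{t+1}-X_t\|$ and $\|X_t'-X_t\|$ are small enough in terms of $h$, $c$ and $C$. Then a solution of $x_{t+1}=X_t'x_t$ with $0\ne x_0=\Pi_0x_0$ is unbounded.
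\end{lemma}

\begin{proof}
Because of the gap, $\|\Pi_{t+1}-\Pi_t\|$ is small. If $|(I-\Pi_t)x_t|\le|\Pi_tx_t|$, it follows that $|(I-\Pi_{t+1})x_{t+1}|\le h|\Pi_tx_t|\le|\Pi_{t+1}x_{t+1}|$. By induction, $|x_t|\ge h^t|x_0|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
By part (a), $q_t$ is bounded, $v_t\to0$, and all limit points are critical. At a critical point $EV=0$ and $E^\top U=0$, so $Y^\top YE^\top=E^\top EE^\top$. Each nonzero singular value of $E$ is then a singular value of $Y$. The singular values of $E_t$ thus have finitely many possible limit points and increments tending to zero, so they converge.

The stacked matrix $Z_t=\binom{U_t}{V_t}$ obeys
\[
Z_{t+1}=X_tZ_t,\qquad X_t=I-\eta\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix}.
\]
Each $X_t$ is positive definite because $\eta\delta<1$, so $Z_t$ keeps full row rank. The spectrum of $X_t$ converges, and $X_{t+1}-X_t\to0$. Suppose that $E_t\not\to0$. Then the top eigenvalue of $X_t$ has a limit above $1$. Lemma~\ref{lem:cone}, started at a late time $t_0$, gives an unbounded solution of $x_{t+1}=X_tx_t$. But $x_{t_0}=Z_{t_0}z$ for some $z$, so $x_t=Z_tz$ is bounded. This contradiction shows that $W_t\to Y$.

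It remains to show that $q_t$ converges. Since $Y$ has full rank and $q_t$ is bounded, one of $U_tU_t^\top$ and $V_tV_t^\top$ is uniformly positive definite for large $t$, and hence so is $J_tJ_t^\top$. Thus $|E_t|\le C|g_t|$ for large $t$, and $\sum|E_t|^2<\infty$. Let $J_t^+=J_t^\top(J_tJ_t^\top)^{-1}$. As $v_{t+1}$ lies in the range of $J_t^\top$, we have $v_{t+1}=J_t^+(E_{t+1}-E_t)+O(|v_{t+1}|^2)$. The increments of $q_t-J_t^+E_t$ are therefore $O(|v_{t+1}||E_{t+1}|+|v_{t+1}|^2)$. They are summable, so $q_t$ converges.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exact}(c) and~\ref{thm:deep}(b)]
At each of the zero-loss points in question, the Hessian is $J^\top J$ and $\eta\|J\|^2>2$. Take a small closed ball around such a point. The difference of two trajectories that stay in the ball solves $x_{t+1}=X_t'x_t$, with $X_t'$ close to $X=I-\eta J^\top J$. By Lemma~\ref{lem:cone}, the closed set of initializations that stay forever meets each line parallel to a top eigenvector of $J^\top J$ at most once. It is therefore null, which proves Theorem~\ref{thm:deep}(b).

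For matrix factorization, the gradient descent map is analytic. Its Jacobian is invertible at the origin because $\eta\delta<1$, and hence almost everywhere. So preimages of null sets are null. The zero-loss points are covered by the interiors of countably many such balls, and a convergent trajectory eventually stays in one of them. This proves Theorem~\ref{thm:exact}(c).
\end{proof}

\section{Networks of any depth}
\label{si:deep}

Here we prove Theorem~\ref{thm:deep}(a). All constants are independent of $\delta$ and of time. Choose $q^*\in O$, $\Lambda>\|J(q^*)\|^2$ and $\varepsilon>0$ with $\eta\Lambda=(1-\varepsilon)\chi_\beta$. Write $\ell(q)=|\Phi(q)-Y|$. If $\ell(q_0)=0$ the trajectory is constant, so assume $\ell(q_0)>0$.

\textbf{The potential.}
The function $\mathcal E(A)=\ip{q^*}{e^Aq^*}$ on $\p$ has a positive definite Hessian, because $q^*$ has no zero coordinate. Its gradient is $\mu(e^{A/2}q^*)$. Let $\Psi$ be its convex conjugate. For a finite, differentiable and strictly convex function, the gradient is a bijection onto the interior of the domain of the conjugate, and its inverse is the gradient of the conjugate \cite[Theorem~26.5]{rock}. We denote this interior by $\mathcal D$. By the inverse function theorem, $\Psi$ is smooth on $\mathcal D$. Each $\mu\in\mathcal D$ is the charge of exactly one point of $O$, and
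\[
\pi(q)=e^{A/2}q^*,\qquad A=\nabla\Psi(\mu(q)),
\]
is a smooth, charge-preserving retraction of $\mu^{-1}(\mathcal D)$ onto $O$. Invariance of $\Phi$ gives $J(\pi(q))=J(q^*)e^{-A/2}$. Hence
\begin{equation}
\label{eq:orbit}
\boxed{\ J(\pi(q))\,(I+A)\,J(\pi(q))^\top=J(q^*)\,e^{-A}(I+A)\,J(q^*)^\top\preceq J(q^*)J(q^*)^\top .\ }
\end{equation}

The set $\mathcal C=\mu(\R^N)$ is a closed convex cone, being a linear image of the nonnegative orthant. For every $x$,
\[
\Psi(\mu(x))\le\sum_i\sup_{s\in\R}\big(x_i^2s-(q_i^*)^2e^s\big)<\infty .
\]
So $\mathcal D\subset\mathcal C\subset\operatorname{dom}\Psi$, which shows that $\mathcal D=\operatorname{int}\mathcal C$. Gradient flow conserves charges, so $\mu_0=\mu(q^\circ)\in\mathcal D$. By Eq.~\ref{eq:noether}, all the $\mu_t$ lie in $\mu_0+\mathcal C\subset\mathcal D$. Since $\mathcal E$ is finite, $\Psi$ is bounded below and has bounded sublevel sets. The sets
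\[
\mathcal K_i=\{\mu\in\mu_0+\mathcal C:\Psi(\mu)\le\Psi(\mu_0)+i\},\qquad i=1,2,
\]
are therefore compact subsets of $\mathcal D$.

\textbf{A tube around the orbit.}
Consider the compact set $\mathcal T=\{q:\mu(q)\in\mathcal K_2,\ |q-\pi(q)|\le\varrho\}$. Fix $\varrho>0$ so small that $\mathcal T\subset\Omega$ and that, for some $c>0$ and all $q\in\mathcal T$,
\begin{equation}
\label{eq:tube}
\lambda_{\max}\big(J(I+A)J^\top\big)\le\Lambda,\qquad\ell(q)\ge c|q-\pi(q)|,\qquad|J^\top(\Phi-Y)|\ge c\,\ell(q).
\end{equation}
The first inequality follows from Eq.~\ref{eq:orbit} by continuity. For the others, note that $O$ is an affine subspace in logarithmic coordinates, hence an embedded submanifold. By invariance, its tangent space is $\ker J$ at every point. Let $p$ be the point of $O$ nearest to $q$, so that $x=q-p$ is orthogonal to $\ker J(p)$. Then
\[
\Phi(q)-Y=J(p)x+O(|x|^2),\qquad J(q)^\top(\Phi(q)-Y)=J(p)^\top J(p)x+O(|x|^2).
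\]
Both have norm comparable to $|x|$. Also $|q-\pi(q)|\le C|x|$, since $\pi(p)=p$. This proves Eq.~\ref{eq:tube}. Set $\zeta=c\varrho/4$.

\textbf{Reaching the tube.}
Choose a finite arc of the gradient flow from $q_0$ to a point $q'$ with $|q'-\pi(q')|<\varrho/2$ and $\ell(q')<\zeta/2$. Let $\mathcal U\subset\Omega$ be a compact neighborhood of this arc on which $\ell>0$. As long as the iterates stay in $\mathcal U\cup\mathcal T$, the gradients and velocities are $O(\delta)$. The point $z_t=q_t+\frac\beta{1-\beta}v_t$ is then within $O(\delta)$ of $q_t$, and it obeys
\[
z_{t+1}=z_t-\frac\eta{1-\beta}\,g_t,\qquad g_t=\frac{\delta\,J_t^\top(W_t-Y)}{\sqrt{\delta^2+\ell(q_t)^2}} .
\]
In $\mathcal U$ we have $g_t=\delta\nabla\ell(z_t)+O(\delta^2)$. So $z_t$ follows an Euler scheme with local error $O(\delta^2)$ for the gradient flow of $\ell$, which traces the same arc in finite time. By the discrete Gr\"onwall inequality, $q_t$ stays within $O(\delta)$ of the arc up to a time $t_1=O(1/\delta)$ at which $|q_{t_1}-q'|=O(\delta)$. For small $\delta$, it follows that $\mu_t\in\mathcal K_1$ for $t\le t_1$, that $q_{t_1}\in\mathcal T$, and that $\ell(z_{t_1})\le\zeta$.

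\textbf{Staying in the tube.}
Suppose that $q_t\in\mathcal T$ and $\ell(z_t)\le\zeta$ for $t_1\le t\le T$. We show that the same holds at time $T+1$.

On the compact set $\mathcal U\cup\mathcal T$, Eq.~\ref{eq:curv} holds with a fixed $M$. The generators $A_t=\nabla\Psi(\mu_t)$ are bounded because $\mu_t\in\mathcal K_2$. By Eq.~\ref{eq:tube}, we can take $\kappa_t=0$ for $t>t_1$, and $\kappa_t=O(1)$ before. Then $\theta=(\eta\delta M)^{1/3}$ is small, and
\[
\eta^2\Gamma^2\sum_t\kappa_t=O(\delta),\qquad\I=O(\delta^{2/3}),\qquad B_T=O(\delta^2).
\]
For small $\delta$, Theorem~\ref{thm:balance} gives
\begin{equation}
\label{eq:final}
\Psi(\mu_T)+\frac\varepsilon2S_T\le\Psi(\mu_0)+1 .
\end{equation}
Thus $\mu_T\in\mathcal K_1$. The next step has length $O(\delta)$, so $\mu_{T+1}\in\mathcal K_2$. By Eq.~\ref{eq:tube}, $|q_T-\pi(q_T)|\le(\zeta+O(\delta))/c\le\varrho/2$, and hence $q_{T+1}\in\mathcal T$.

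If $\ell(z_T)<\zeta/2$, then $\ell(z_{T+1})\le\zeta/2+O(\delta)\le\zeta$. Otherwise we use Taylor's formula,
\[
\tfrac12\ell(z_{T+1})^2\le\tfrac12\ell(z_T)^2-\frac{\eta\delta}{1-\beta}\cdot\frac{|J_T^\top(W_T-Y)|^2}{\sqrt{\delta^2+\ell(q_T)^2}}+O(\delta^2).
\]
By Eq.~\ref{eq:tube}, the subtracted term is at least a positive constant times $\delta$. So $\ell(z_{T+1})\le\ell(z_T)\le\zeta$, and the induction is complete.

\textbf{Convergence.}
Eq.~\ref{eq:final} now holds for all large $T$, and $\Psi$ is bounded below, so $S_\infty<\infty$. Then $g_t\to0$, and Eq.~\ref{eq:tube} gives $\ell(q_t)\to0$ and $q_t-\pi(q_t)\to0$. By Eq.~\ref{eq:noether}, the increments of $\mu_t$ are absolutely summable, so $\mu_t$ converges in $\mathcal K_2$. Therefore $\pi(q_t)$, and with it $q_t$, converges to a point of $O$. \qed

\end{document}
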